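# Learning Curves of Two-Choice Additive Models and an Exact Solution of the Beta Model

Claude

*Autonomous unpublished manuscript*

Two-choice additive learning models are studied in the recurrent case, for increments with a moment generating function and response rules with two bounded continuous derivatives. Up to a geometrically small error, the mean learning curve is a series of geometric terms whose ratios do not depend on the response rule. For Luce's beta model, explicit formulas are obtained for the coefficients of this series, for a generating function of the distributions on all trials, and, in the nonlattice case, for the stationary distribution. They yield a criterion for convergence of the moments considered by Luce. They also show that, if the two responses have $N\ge3$ outcomes in all, then for almost all increments in the recurrent case the envelope of the beta learning curve approaches its asymptote like $\exp(-n^{1-2/N+o(1)})$.

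## 1. Introduction

A subject chooses repeatedly between responses $A_0$ and $A_1$. In an additive model the subject's state on trial $n$ is a real strength $L_n$. Response $A_1$ has probability $p_n=p(L_n)$, and response $A_j$ is followed by an increment in strength with distribution $Q_j$ and mean $m_j$. The beta model of Luce (1959) has $p_n=v_n/(1+v_n)$, where $v_n=e^{L_n}$.

Lamperti and Suppes (1960) identified $m_0>0>m_1$ as a recurrent case. Luce had computed $\lim E[v_n^k]$ on the assumption that it exists. Norman (1970) proved that the Cesàro averages converge to Luce's value, that those of $E[p_n]$ converge to $\rho=m_0/(m_0-m_1)$, and that stationary distributions exist for continuous $p$. He left open whether the moments themselves converge. Behind that question is a more basic one: what learning curve $E[p_n]$ does the model predict?

For distance diminishing models, such questions are handled by contraction, which gives geometric rates (Norman, 1968). Additive operators do not contract, and with finitely many outcomes all transition probabilities are discrete.

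Our starting point is that $e^{\lambda L}$ is an eigenfunction of the transition operator, whatever $p$ may be, at each complex $\lambda$ where the moment generating functions of $Q_0$ and $Q_1$ agree. Section 3 shows that, for smooth $p$ in the recurrent case, these eigenfunctions account for the learning curve up to a geometrically small error. Section 4 solves the beta model and evaluates the coefficients. In Sec. 5 it is shown that Luce's limit exists for every initial state if and only if the model is not periodic, and the stationary distribution of a nonlattice beta model is found.

Section 6 treats recurrent beta models with $N\ge3$ outcomes in all. For almost all increments, every initial state, and all large $n$,

$$
\exp(-Cn^{1-2/N})\le\max_{n\le m\le2n}|E[p_m]-\rho|\le\exp(-cn^{1-2/N}/\log^2n).
$$

Thus the usual four-operator model typically has rate $\exp(-n^{1/2+o(1)})$. The upper bound holds for all response rules that are bounded and analytic in a strip, including the normal ogive.

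The nearest solved model is the oscillating random walk, in which $p$ is a step function. It was treated by Wiener–Hopf and ladder height methods by Kemperman (1974), Borovkov (1981), and Vysotsky (2024). The difference equations of Secs. 4 and 5 are of the kind met in the theory of exponential functionals (Bertoin and Yor, 2005; Patie and Savov, 2018). The identification of their solutions through the growth of a periodic function is borrowed from that theory (Kuznetsov and Pardo, 2013). The connection between Diophantine approximation and rates of convergence is familiar in renewal theory (Carlsson, 1983; Boyer, 2015).

## 2. Assumptions

Trials are numbered from $0$, and $E_x$ denotes expectation when $L_0=x$. We assume the following, except that A and D are not needed in Lemma 4 or Theorem 2.

**A.** The functions $M_j(\lambda)=\int e^{\lambda y}Q_j(dy)$, $j=0,1$, are finite on an open interval $J$ containing $0$.

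**B.** The function $p:\mathbb R\to(0,1)$ has two bounded continuous derivatives, $p(-\infty)=0$, and $p(\infty)=1$. Put $q=1-p$.

**C.** $\{L_n\}$ is a Markov process with transition operator
$$Uf=qT_0f+pT_1f,\qquad T_jf(x)=\int f(x+y)\,Q_j(dy).$$

**D.** $m_0>0>m_1$.

Fix $\alpha,\beta>0$ with $\alpha,-\beta\in J$, $M_1(\alpha)<1$, and $M_0(-\beta)<1$. By convexity, smaller positive numbers have the same properties. Let
$$V(x)=e^{\alpha x}+e^{-\beta x},\qquad \Sigma=\{\lambda:-\beta\le\operatorname{Re}\lambda\le\alpha\}.$$
Call a complex function $f\in C^2$ *regular* if $f,f',f''$ are $O(e^{\alpha_0x}+e^{-\beta_0x})$ for some $0<\alpha_0<\alpha$ and $0<\beta_0<\beta$. The operators $U$ and $T_j$ preserve regularity. The letters $c,C$ denote positive constants that may change from line to line.

For $e_\lambda(x)=e^{\lambda x}$, Eq. 1 of Norman (1970) reads
$$Ue_\lambda=(qM_0(\lambda)+pM_1(\lambda))e_\lambda.\tag{1}$$
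Put $\Delta=M_0-M_1$. A *root* is a zero $\lambda\in\Sigma$ of $\Delta$, and $z_\lambda$ is the common value of $M_0$ and $M_1$ there. Thus $Ue_\lambda=z_\lambda e_\lambda$. Let $\Lambda_\delta$ be the set of roots with $|z_\lambda|>1-\delta$.

Convexity gives
$$\min(|M_0(\lambda)|,|M_1(\lambda)|)\le1-c|\operatorname{Re}\lambda|,\qquad\lambda\in\Sigma.\tag{2}$$
Hence $|z_\lambda|\le1$. Equality holds exactly when $\lambda=it$ and $e^{ity}=z_\lambda$ almost everywhere for both $Q_j$.

**Lemma 1.** *There is a $\varrho>0$ such that the following holds for all sufficiently small $\delta$, with constants independent of $\delta$. Suppose that $\lambda\in\Sigma$ and $|M_j(\lambda)|\ge1-\delta$ for $j=0,1$.*

a. *We have $\operatorname{Re}\lambda=O(\delta)$,*
$$\int|e^{\lambda y}-M_j(\lambda)|^2Q_j(dy)=O(\delta),\qquad M_j'(\lambda)=m_jM_j(\lambda)+O(\delta^{1/2}).$$

b. *If also $|\Delta(\lambda)|\le\delta$, then $|\Delta'(\lambda)|\ge(m_0-m_1)/2$. There is exactly one root within distance $\varrho$ of $\lambda$. It is simple, and its distance from $\lambda$ is $O(|\Delta(\lambda)|)$.*

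*Proof.* The first assertion follows from (2). The integral equals $M_j(2\operatorname{Re}\lambda)-|M_j(\lambda)|^2=O(\delta)$. The estimate of $M_j'$ follows by the Schwarz inequality.

Under the hypothesis of b, therefore, $\Delta'(\lambda)=(m_0-m_1)M_0(\lambda)+O(\delta^{1/2})$. Since $\Delta''$ is bounded on $\Sigma$, we can choose $\varrho$ so that
$$|\Delta(\lambda+u)-\Delta(\lambda)-\Delta'(\lambda)u|\le(m_0-m_1)|u|/4,\qquad|u|\le\varrho.$$
Rouché's theorem gives exactly one zero $\lambda+u$ in this disc. The same inequality shows that it satisfies $(m_0-m_1)|u|/4\le|\Delta(\lambda)|$. Q.E.D.

In particular, for small $\delta$, the imaginary parts of distinct points of $\Lambda_\delta$ differ by at least $\varrho/2$.

## 3. Expansion of the Learning Curve

We use the norms
$$|g|_0=\int\frac{|g|}{V}\,dx,\qquad\|g\|=\sum_{k=0}^2|g^{(k)}|_0,\qquad\|g\|_\sigma=\sum_{k=0}^2\int e^{-\sigma x}|g^{(k)}|\,dx.$$

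**Theorem 1.** *For every sufficiently small $\delta$ there are an $r<1$ and linear functionals $c_\lambda$, $\lambda\in\Lambda_\delta$, with the following properties.*

a. *For each regular $f$, uniformly in $x$ and $n$,*
$$E_x[f(L_n)]=\sum_{\lambda\in\Lambda_\delta}c_\lambda(f)\,e^{\lambda x}z_\lambda^n+O(r^nV(x)).\tag{3}$$

b. *We have $|c_\lambda(f)|\le C\|f\|/(1+|\lambda|^2)$ and $c_\lambda(Uf)=z_\lambda c_\lambda(f)$. For $\mu\in\Lambda_\delta$, $c_\lambda(e_\mu)$ is $1$ if $\mu=\lambda$ and $0$ otherwise. Also $c_0(p)=\rho$.*

c. *If $p$ extends to a bounded analytic function on a strip about the real axis, then $|c_\lambda(p)|\le Ce^{-c|\lambda|}$.*

The response rule affects the coefficients, the remainder, and how small $\delta$ must be. It does not affect the roots or the numbers $z_\lambda$.

Two lemmas are needed. Put
$$D=T_0-T_1,\qquad Wg=T_0(qg)+T_1(pg)=T_0g-D(pg).$$
Since $U=T_0-pD$ and convolutions commute,
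$$DU=WD.\tag{4}$$
The operator $W$ propagates densities for the model whose increments have the opposite signs, and that model is transient. Relation (4) is akin to the duality of Siegmund (1976) between reflecting and absorbing processes.

For regular $f$, let $u_n=U^nf$ and $w_n=Du_n=W^nDf$.

**Lemma 2.** *There are $r_0<1$ and $C$ such that $|W^ng|_0\le Cr_0^n|g|_0$ for all $g$, and $\|w_n\|\le Cr_0^n\|f\|$ for all regular $f$. For each regular $f$, $\|u_n\|$ is bounded in $n$.*

**Lemma 3.** *Fix a sufficiently small $\delta$. Let $\phi$ be continuous on $\Sigma$ and analytic inside, with $|\phi(\lambda)|\le(1+|\lambda|^2)^{-1}$. Then, uniformly in $\phi$ and $k\ge1$,*
$$\frac1{2\pi i}\int_{\alpha-i\infty}^{\alpha+i\infty}\frac{M_0^k-M_1^k}{\Delta}\,\phi\,d\lambda=\sum_{\lambda\in\Lambda_\delta}\frac{z_\lambda^k\phi(\lambda)}{\Delta'(\lambda)}+O(k(1-\delta)^k).$$

*Proof of Lemma 2.* Let $\check U$ be the transition operator with rule $p$ and reversed increments, and let $\omega=1/V$. Fubini's theorem gives $|W^ng|_0\le\int|g|\,\check U^n\omega\,dx$.

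The ratio $\omega(x-y)/\omega(x)$ is at most $V(y)$. It tends to $e^{\alpha y}$ as $x\to\infty$ and to $e^{-\beta y}$ as $x\to-\infty$. Hence there are $\gamma<1$, a compact interval $K$, and a constant $C_1$ with
$$\check U\omega\le\gamma\omega+C_11_K.$$
Stopping the resulting supermartingale shows that the reversed process reaches $K$ from $x$ with probability at most $C\omega(x)$.

Now $m_1<0$, and $p$ is bounded away from $0$ on every right half line. So, in a fixed number of steps and with probability bounded below, the reversed process moves from any point of $K$ so far to the right that it returns with probability at most $1/2$. The expected number $\nu(x)$ of visits to $K$ is therefore bounded, and hence $\nu\le C\omega$.

Since $\check U\nu=\nu-1_K$, the function $\tilde\omega=\omega+C_1\nu$ is comparable to $\omega$ and satisfies
$$\check U\tilde\omega\le\tilde\omega-(1-\gamma)\omega\le r_0\tilde\omega$$
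for some $r_0<1$. This proves the first assertion. The identities
$$(Wg)'=Wg'-D(p'g),\qquad(Wg)''=Wg''-D(2p'g'+p''g)$$
then give $\|w_n\|\le C(n+1)^2r_0^n\|f\|$. The second assertion follows on increasing $r_0$.

For the last assertion, form a weight $V_1$ with exponents strictly between $(\alpha_0,\beta_0)$ and $(\alpha,\beta)$. An integrable function is bounded by the integral of the modulus of its derivative. Thus the result just proved, applied with $V_1$, gives $|w_n|+|w_n'|\le Cr_1^nV_1$ for some $r_1<1$.

As above, $UV_1\le\gamma_1V_1+C$ with $\gamma_1<1$, so $U^nV_1\le CV_1$ (Norman, 1970, proof of Lemma 1). Iterating
$$u_{n+1}'=Uu_n'-p'w_n,\qquad u_{n+1}''=Uu_n''-2p'w_n'-p''w_n,$$
we find that $u_n,u_n',u_n''$ are $O(V_1)$ uniformly in $n$. Finally, $V_1/V$ is integrable. Q.E.D.

*Proof of Lemma 3.* Take $\delta$ so small that $M_1(\alpha)$ and $M_0(-\beta)$ are less than $1-3\delta$. Let $\zeta$ be a smooth function on $\mathbb C$ that equals $0$ for $|z|\le1-2\delta$ and $1$ for $|z|\ge1-\delta$.

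The function $(1-\zeta(z))z^k$ has Lipschitz constant $O(k(1-\delta)^k)$, and $\zeta(M_1)=0$ on the line of integration. Within the stated error we may therefore replace the integrand by
$$F=\zeta(M_0)M_0^k\phi/\Delta.$$
This function vanishes on the left edge of $\Sigma$.

Where $|M_0|\ge1-2\delta$, either $|\Delta|>\delta$ or Lemma 1 applies with $3\delta$. In the latter case $|\Delta(\lambda)|\ge c|\lambda-\mu|$ for a nearby $\mu\in\Lambda_{C\delta}$. These roots are separated, so the area integral of $|\phi/\Delta|$ over $\{\lambda\in\Sigma:|M_0|\ge1-2\delta\}$ is bounded.

Apply Green's formula to $F$ on rectangles exhausting $\Sigma$, with shrinking discs about the roots removed. By integrability, the horizontal sides can be chosen so that their contributions tend to $0$. We obtain
$$\frac1{2\pi i}\int_{\alpha-i\infty}^{\alpha+i\infty}F\,d\lambda=\sum_{\mu\in\Lambda_{2\delta}}\zeta(z_\mu)\frac{z_\mu^k\phi(\mu)}{\Delta'(\mu)}+\frac1\pi\iint_\Sigma\bar\partial[\zeta(M_0)]\,\frac{M_0^k\phi}{\Delta}\,dA.$$
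The factor $\bar\partial[\zeta(M_0)]$ is bounded, and vanishes unless $1-2\delta\le|M_0|\le1-\delta$. So the double integral is $O((1-\delta)^k)$. The same is true of the sum over $\mu\notin\Lambda_\delta$. Q.E.D.

*Proof of Theorem 1.* Increase $r_0$ so that it exceeds $M_1(\alpha)$ and $M_0(-\beta)$, and take $\delta<(1-r_0)/3$. Write $\hat g(\lambda)=\int e^{-\lambda x}g(x)\,dx$, so that $\widehat{T_jg}=M_j\hat g$. Put $\chi=e_\alpha/V$. Its first two derivatives are $O(\chi(1-\chi))$, and we have
$$\|\chi g\|_\alpha+\|(1-\chi)g\|_{-\beta}\le C\|g\|,\qquad\|T_jg\|_\sigma\le M_j(\sigma)\|g\|_\sigma,$$
$$|g(x)|\le C\|g\|V(x),\qquad\|g\|\le\min(\|g\|_\alpha,\|g\|_{-\beta}).$$
It follows that the commutator
$$[T_j,\chi]=T_j\chi-\chi T_j=(1-\chi)T_j\chi-\chi T_j(1-\chi)$$
is bounded from $\|\cdot\|$ to both $\|\cdot\|_\alpha$ and $\|\cdot\|_{-\beta}$. Hence the transform of $[T_j,\chi]g$ is continuous on $\Sigma$, analytic inside, and satisfies
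$$\big|\widehat{[T_j,\chi]g}(\lambda)\big|\le C\|g\|/(1+|\lambda|^2).\tag{5}$$

We first construct the coefficients. For $\lambda\in\Lambda_\delta$ define
$$\ell_\lambda(g)=\widehat{[D,\chi]g}(\lambda)/\Delta'(\lambda),$$
and let $h_n=[D,\chi]u_n$. Since $u_{n+1}=T_0u_n-pw_n$ and $DT_0=T_0D$, expansion of the commutators gives
$$h_{n+1}=T_0h_n-D[T_0,\chi]u_n+g_n,\qquad g_n=[T_0,\chi]w_n-[D,\chi](pw_n).$$
The transform of the middle term vanishes at a root. Therefore
$$\ell_\lambda(u_{n+1})=z_\lambda\ell_\lambda(u_n)+\hat g_n(\lambda)/\Delta'(\lambda).$$
By (5) and Lemma 2, the limit
$$c_\lambda(f)=\lim_nz_\lambda^{-n}\ell_\lambda(u_n)=\frac1{\Delta'(\lambda)}\Big(\hat h_0(\lambda)+\sum_{n\ge0}z_\lambda^{-n-1}\hat g_n(\lambda)\Big)\tag{6}$$
exists and has the first two properties in b. Moreover,
$$\ell_\lambda(u_n)=c_\lambda(f)z_\lambda^n+O\big(r_0^n/(1+|\lambda|^2)\big).\tag{7}$$

If $f=e_\mu$ with $\mu\in\Lambda_\delta$, then $g_n=0$ and $h_0=D(\chi e_\mu)$. With $a=\alpha+\beta$,
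$$\hat h_0(s)=\frac{\pi\Delta(s)}{a\sin(\pi(s-\mu)/a)}.$$
This holds by direct integration for $\operatorname{Re}\mu<\operatorname{Re}s\le\alpha$, and throughout $\Sigma$ by continuation. It gives the stated values of $c_\lambda(e_\mu)$. For $f(x)=x$ we have $Uf-f=m_0-(m_0-m_1)p$, whence $c_0(p)=\rho$. This proves b.

To prove a, let $P_k=\sum_{l=0}^{k-1}T_0^lT_1^{k-1-l}$, so that $P_kD=T_0^k-T_1^k$. By Lemma 2 there is a constant $B\ge1$ such that $\|u_{n+k}-T_0^ku_n\|$ and $\|P_k(\chi w_n)\|$ are $O(B^kr_0^n)$. Furthermore,
$$T_0^ku_n=T_0^k((1-\chi)u_n)+T_1^k(\chi u_n)+P_k(\chi w_n)+P_kh_n.$$
The first two terms on the right are $O(r_0^k)$ in $\|\cdot\|_{-\beta}$ and $\|\cdot\|_\alpha$, respectively. Thus
$$u_{n+k}(x)=P_kh_n(x)+O\big((r_0^k+B^kr_0^n)V(x)\big).$$

By Fourier inversion, $P_kh_n(x)$ is the integral in Lemma 3 with $\phi(\lambda)=e^{\lambda x}\hat h_n(\lambda)$. By (5) and Lemma 2, $|\phi(\lambda)|\le CV(x)/(1+|\lambda|^2)$. Lemma 3 and (7) now yield
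$$u_{n+k}(x)=\sum_{\lambda\in\Lambda_\delta}c_\lambda(f)e^{\lambda x}z_\lambda^{n+k}+O\big((k(1-\delta)^k+B^kr_0^n)V(x)\big).$$
Taking $k$ to be a sufficiently small fixed fraction of $n+k$, rounded up, we obtain (3).

For c, take $f=p$. The functions $\chi$, $w_n$, $h_0$, and $g_n$ extend analytically to a strip $|\operatorname{Im}x|\le\tau$. If $\tau$ is small, $|\chi|$ and $|1-\chi|$ are bounded there by constant multiples of their values at $\operatorname{Re}x$. Each of $h_0,g_n$ is then $O(\min(e^{\alpha\operatorname{Re}x},e^{-\beta\operatorname{Re}x}))$. So the integrals defining the transforms in (6) may be moved to $\operatorname{Im}x=\pm\tau$, and the appropriate sign produces a factor $e^{-\tau|\operatorname{Im}\lambda|}$.

On these lines $w_n$ evolves by an operator that differs from $W$ by $O(\tau)$ in the operator norm for $|\cdot|_0$. Hence $|w_n(\cdot\pm i\tau)|_0\le C(r_0+C\tau)^n$. The commutator bounds also hold without derivatives, so the same estimate applies to the shifted integrals of $g_n$. The series in (6) still converges if $r_0+C\tau<1-\delta$, and c follows. Q.E.D.

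## 4. Solution of the Beta Model

In this section and the next, $p(x)=e^x/(1+e^x)$. Thus $pe_s=qe_{s+1}$, and (1) gives
$$e_s=qe_s+qe_{s+1},\qquad Ue_s=M_0(s)\,qe_s+M_1(s)\,qe_{s+1}.\tag{8}$$
For a complex parameter $z$, suppressed in the notation, define
$$F_j(s)=\exp\Big\{\sum_{n=1}^\infty\frac1{nz^n}\int\frac{e^{sy}-e^{y/2}}{e^y-1}\,Q_j^{*n}(dy)\Big\},\tag{9}$$
where the integrand is $s-\frac12$ at $y=0$. For real $z\ge1$ these functions are close relatives of the Bernstein-gamma quotients of Patie and Savov (2018). We shall also need them at complex $z$ inside the unit circle. Put
$$a_j(z)=\sum_{n\ge1}Q_j^{*n}(\{0\})/(nz^n).$$

**Lemma 4.** *Fix $|\sigma|\le\frac12$ and $\gamma>M_j(\sigma)$, and let $|z|\ge\gamma$. Then $F_j$ is continuous and nonzero for $\sigma\le\operatorname{Re}s\le\sigma+1$, and analytic inside this strip. On its left edge,*
$$F_j(s)=(1-M_j(s)/z)F_j(s+1).\tag{10}$$
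*For every $\varepsilon>0$, with $t=\operatorname{Im}s$ and uniformly in $z$,*
$$\big|\log|F_j(s)|+t\operatorname{Im}a_j(z)\big|\le\varepsilon|t|+C_\varepsilon.\tag{11}$$

*Proof.* The measure $\sum_n\gamma^{-n}n^{-1}e^{\sigma y}Q_j^{*n}(dy)$ is finite. For $y\ne0$, the integrand in (9) is bounded by
$$Ce^{\sigma y}\min(1+|t|,\,1+1/|y|).$$
This gives convergence and analyticity. By dominated convergence, it also shows that the points $y\neq0$ contribute $o(|t|)$ to the exponent, uniformly in $z$. The point $y=0$ contributes $(s-\frac12)a_j(z)$. This proves (11).

Replacing $s$ by $s+1$ adds $\sum_nM_j(s)^n/(nz^n)$ to the exponent, which gives (10). Q.E.D.

By Fourier inversion, the next theorem determines the distribution of every $L_n$.

**Theorem 2.** *In the beta model with arbitrary distributions $Q_0,Q_1$, for real $z>1$ and $0<\operatorname{Re}s<1$,*
$$\sum_{n=0}^\infty z^{-n}E_x\Big[\frac{v_n^s}{1+v_n}\Big]=\frac{F_1(s)}{F_0(s)}\;\frac1{2i}\int_{-i\infty}^{i\infty}\frac{F_0(u+1)}{F_1(u)}\,\frac{e^{ux}\,du}{\sin\pi(s-u)}.$$

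*Proof.* The left side, $G(s)$, is bounded and continuous for $0\le\operatorname{Re}s\le1$, and analytic inside. For imaginary $u$, (8) gives
$$(1-M_0(u)/z)G(u)+(1-M_1(u)/z)G(u+1)=e^{ux}.$$
Apply Lemma 4 with $\sigma=0$. The function $H=GF_0/F_1$ is $O(e^{|\operatorname{Im}s|})$, and
$$H(u)+H(u+1)=e^{ux}F_0(u+1)/F_1(u).$$
Integrate $\pi H(u)/\sin\pi(u-s)$ around the strip. The only pole is at $u=s$, so
$$H(s)=\frac1{2i}\int_{-i\infty}^{i\infty}\frac{H(u)+H(u+1)}{\sin\pi(s-u)}\,du.$$
Substitution gives the result. Q.E.D.

We return to the recurrent case. Fix $\sigma>0$ with $2\sigma<\min(\alpha,\beta,\frac12)$. Let $\delta$ be small, $\lambda\in\Lambda_\delta$, and $z=z_\lambda$. Lemma 4 applies to $F_1$ with every abscissa in $[\sigma,2\sigma]$, and to $F_0$ with every abscissa in $[-2\sigma,-\sigma]$. Hence
$$\Psi(s)=F_1(s+1)/F_0(s)$$
is analytic and nonzero for $|\operatorname{Re}s|<2\sigma$. The function $\Phi=F_1/F_0$ is nonzero for $\sigma\le\operatorname{Re}s\le1-\sigma$. By (10), it extends analytically to $-2\sigma<\operatorname{Re}s<1+2\sigma$ through
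$$\Phi(s)=(1-M_1(s)/z)\Psi(s),\qquad\Phi(s+1)=(1-M_0(s)/z)\Psi(s).\tag{12}$$

The term $\operatorname{Im}a_j(z)$ in (11) tends to $0$ with $\delta$, uniformly over $\lambda\in\Lambda_\delta$. Indeed, for fixed $n$,
$$Q_j^{*n}(\{0\})|1-z^n|^2\le\int|e^{\lambda y}-z^n|^2Q_j^{*n}(dy)=M_j(2\operatorname{Re}\lambda)^n-|z|^{2n}\to0,$$
and the series for $a_j(z)$ has a geometric majorant. So, for any $\varepsilon>0$ and sufficiently small $\delta$,
$$\big|\log|F_j(s)|\big|\le\varepsilon|\operatorname{Im}s|+C_\varepsilon\tag{13}$$
on the strips where Lemma 4 has been applied.

**Theorem 3.** *In the recurrent beta model, let $\delta$ be sufficiently small, $\lambda\in\Lambda_\delta$, and $z=z_\lambda$.*

a. *For $0\le\operatorname{Re}s\le1$, with removable singularities filled in,*
$$c_\lambda(qe_s)=\frac{z}{\Delta'(\lambda)\Psi(\lambda)}\,\frac{\pi\Phi(s)}{\sin\pi(s-\lambda)}.\tag{14}$$
*In particular, for $\lambda\ne0$,*
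$$c_\lambda(p)=\frac{z-1}{\Delta'(\lambda)}\,\frac{\pi}{\sin\pi\lambda}\,\frac{\Psi(0)}{\Psi(\lambda)}.\tag{15}$$

b. *For integers $1\le k<\alpha$,*
$$c_\lambda(e_k)=c_\lambda(p)\,\frac{M_0(k)-M_1(k)}{z-M_1(k)}\prod_{l=1}^{k-1}\frac{M_0(l)-z}{z-M_1(l)}.\tag{16}$$

c. *Given $\varepsilon>0$, if $\delta$ is small enough, then for $\lambda\neq0$ and $t=\operatorname{Im}\lambda$,*
$$c|1-z|e^{-(\pi+\varepsilon)|t|}\le|c_\lambda(p)|\le C|1-z|e^{-(\pi-\varepsilon)|t|}.\tag{17}$$

*Proof.* By Theorem 1b, $G(s)=c_\lambda(qe_s)$ is analytic for $-\beta<\operatorname{Re}s<\alpha+1$ and is $O(1+|s|^2)$ on closed substrips. By (8),
$$(z-M_0(s))G(s)+(z-M_1(s))G(s+1)=0,\qquad-\beta<\operatorname{Re}s<\alpha.\tag{18}$$
Since $c_\lambda(p)=G(1)$ and $c_\lambda(e_k)=G(k)+G(k+1)$, iteration proves b.

By (12) and (18), the function
$$H(s)=G(s)\sin\pi(s-\lambda)/\Phi(s)$$
extends to a meromorphic function of period $1$. We show that it is entire. Comparing the two expressions in (12), we see that, up to an integer, any pole is a point $\mu\in\Lambda_\delta$ with $M_0(\mu)=M_1(\mu)=z$. Lemma 1a gives $M_1'(\mu)\ne0$, so the zero of $\Phi$ at $\mu$ is simple.

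If $\mu=\lambda$, the sine cancels this zero. If $\mu\ne\lambda$, then $G(\mu)+G(\mu+1)=c_\lambda(e_\mu)=0$, while differentiation of (18) gives
$$M_0'(\mu)G(\mu)+M_1'(\mu)G(\mu+1)=0.$$
As $\Delta'(\mu)\ne0$, it follows that $G(\mu)=0$. Thus $H$ is entire.

Next we show that $H$ is constant. Let $\varphi=1-M_1/z$. By (13), $H=O(e^{4|\operatorname{Im}s|})$ for $\sigma\le\operatorname{Re}s\le1-\sigma$, and $H\varphi$ has the same bound for $|\operatorname{Re}s|\le\sigma$.

The vertical translates of $\varphi$ form a normal family on $|\operatorname{Re}s|<2\sigma$. No limit of them vanishes identically, because $|\varphi|\ge c$ on $\operatorname{Re}s=\sigma$. Take a convergent sequence of translates, and a horizontal segment on which its limit has no zero. In this way we obtain sequences of heights $t\to+\infty$ and $t\to-\infty$ along which $|\varphi|\ge c$ on $[-\sigma+it,\sigma+it]$.

The Fourier coefficient
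$$\int_{-\sigma+it}^{1-\sigma+it}H(s)e^{-2\pi iks}\,ds$$
does not depend on $t$, and at these heights it is $O(e^{4|t|+2\pi kt})$. Since $4<2\pi$, it vanishes for $k\ne0$. So $H$ is constant.

Thus $G(s)=A\pi\Phi(s)/\sin\pi(s-\lambda)$ for some $A$. By (12),
$$1=c_\lambda(e_\lambda)=G(\lambda)+G(\lambda+1)=A\Psi(\lambda)\Delta'(\lambda)/z.$$
This proves (14). Setting $s=1$ gives (15), because $\Phi(1)=(1-1/z)\Psi(0)$. Finally, (17) follows from (13), (15), and Lemma 1, since $|t|\ge\varrho/2$. Q.E.D.

## 5. Moments and Stationary Distributions

At $\lambda=0$, (16) is Luce's formula. The other roots decide whether the limit that he assumed exists. Call the model *periodic* if both $Q_j$ are concentrated on a set $b+h\mathbb Z$ with $h>0$ and $b\notin h\mathbb Z$. Equivalently, some root has $|z_\lambda|=1$ and $z_\lambda\ne1$.

**Theorem 4.** *In the recurrent beta model, let $k\in J$ be a positive integer with $M_1(k)<1$.*

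a. *If the model is not periodic, then for every $x$,*
$$\lim_nE_x[v_n^k]=\rho\,\frac{M_0(k)-M_1(k)}{1-M_1(k)}\prod_{l=1}^{k-1}\frac{M_0(l)-1}{1-M_1(l)}.$$

b. *If the model is periodic, then $E_x[v_n^k]$ fails to converge for every $x$ outside a discrete set.*

*Proof.* Choose $\alpha>k$ and apply (3) to $e_k$. The sum of the terms with $|z_\lambda|<1$ tends to $0$ by dominated convergence. The terms with $z_\lambda=1$ and $\lambda\ne0$ vanish by (15) and (16). This proves a.

In case b, choose a value $z\ne1$ of $z_\lambda$ on the unit circle. Then
$$\frac1n\sum_{m<n}z^{-m}E_x[v_m^k]\to\sum_{\lambda:\,z_\lambda=z}c_\lambda(e_k)e^{\lambda x}.\tag{19}$$
The roots with $|z_\lambda|=1$ form a discrete subgroup of $i\mathbb R$, so the right side is a Fourier series. It is real analytic in $x$ by (16) and (17). Its coefficients are nonzero, because $M_0(l)>1>M_1(l)$ for $1\le l\le k$. Hence its zeros form a discrete set. But if $E_x[v_n^k]$ converges, the left side of (19) tends to $0$. Q.E.D.

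Negative moments are covered by interchanging the responses. If each $Q_j$ is a point mass, the model is always periodic, with $b=m_0$ and $h=m_0-m_1$. If in addition $m_0/m_1$ is irrational, the sum in (19) has only one term. In that case Luce's limit exists for no initial state.

To describe the stationary distribution, let $S_n^{(j)}$ be random walks from $0$ with step distributions $Q_j$, and let $\xi_n^{(j)}$ be exponential variables of mean $1$. Take the two walks and all of the exponential variables to be independent. Put
$$I_0=\sum_{n\ge0}\xi_n^{(0)}e^{-S_n^{(0)}},\qquad I_1=\sum_{n\ge0}\xi_n^{(1)}e^{S_n^{(1)}}.$$

**Theorem 5.** *In the recurrent beta model, suppose that no lattice $h\mathbb Z$ carries both $Q_j$. Then the only stationary probability distribution is given by*
$$\int f\,d\mu=\frac1{m_0-m_1}\,E\Big[\Big(\frac1{I_0}+\frac1{I_1}\Big)f\Big(\log\frac{I_1}{I_0}\Big)\Big].\tag{20}$$

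*Proof.* We first derive the standard recursion for exponential functionals (Bertoin and Yor, 2005). Let $0<\operatorname{Re}s<\min(\alpha,1)$. Subadditivity shows that $E|I_1^s|<\infty$. Write $I_1=\xi+e^YI_1'$, where $\xi$ is exponential, $Y$ has distribution $Q_1$, $I_1'$ is a copy of $I_1$, and the three are independent. Integration by parts in $\xi$ gives
$$(1-M_1(s))E[I_1^s]=sE[I_1^{s-1}].$$
Letting $s\downarrow0$ gives $E[1/I_1]=-m_1$. Similarly $E[1/I_0]=m_0$, so (20) defines a probability distribution.

Take $z=1$ in (9). By the recursion and (10), $E[I_1^{s-1}]/(\Gamma(s)F_1(s))$ extends to an entire function of period $1$. By (11) and Stirling's formula it is $O(e^{2|\operatorname{Im}s|})$, and hence constant. In the same way, $E[I_0^{-s}]$ is a constant multiple of $\Gamma(1-s)/F_0(s)$. The reflection formula and (14) now show that $E[I_1^{s-1}I_0^{-s}]$ is proportional to $c_0(qe_s)$ on $\operatorname{Re}s=\frac12$.

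A stationary probability distribution $\mu'$ exists, because $p$ is continuous and A and D hold (Norman, 1970, Theorem 5). By hypothesis, $0$ is the only root with $z_\lambda=1$. Average (3) over $n$, for the bounded function $qe_s$. The averages converge pointwise to $c_0(qe_s)$, so $\int qe_s\,d\mu'=c_0(qe_s)$.

For the distribution (20), on the other hand,
$$\int qe_s\,d\mu=E[I_1^{s-1}I_0^{-s}]/(m_0-m_1).$$
Thus the finite measures $qe_{1/2}\mu$ and $qe_{1/2}\mu'$ have proportional Fourier transforms. Since $\mu$ and $\mu'$ are probability distributions, they are equal. Q.E.D.

## 6. Rates of Convergence

Suppose now that the two responses have $N\ge3$ outcomes in all, each of positive conditional probability. List their increments as $b_1,\dots,b_N$, with $b_1\ne b_2$. Put
$$\kappa=1-2/N,\qquad d_n(x)=E_x[p_n]-\rho,\qquad\eta(t)=\max_l|e^{itb_l}-e^{itb_1}|.$$
A term of (3) decays slowly when $\eta(\operatorname{Im}\lambda)$ is small. Typically this requires $\operatorname{Im}\lambda$ to be large, and then the coefficient is small by (17). The rate of convergence results from the balance of these two effects.

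**Lemma 5.** a. *For small $\delta$, $\lambda\in\Lambda_\delta$, and $t=\operatorname{Im}\lambda$, we have $|e^{itb_l}-z_\lambda|\le C(1-|z_\lambda|)^{1/2}$ for every $l$.*

b. *For every large $n$ there is a root $\lambda\ne0$ with $|\lambda|\le Cn^\kappa$ and $1-|z_\lambda|\le Cn^{-2/N}$.*

c. *There is a Lebesgue null set $\mathcal N\subset\mathbb R^N$ such that, for $(b_1,\dots,b_N)\notin\mathcal N$ and $t_0>0$, there is a $c>0$ with*
$$\eta(t)^{N-2}\big(\eta(t)+|e^{itb_1}-1|\big)\ge\frac{c}{|t|\log^N(2+|t|)},\qquad|t|\ge t_0.\tag{21}$$

*Proof.* Part a follows from Lemma 1a on letting $\delta$ decrease to $1-|z_\lambda|$, since each increment has positive probability.

Put $h=b_2-b_1$, $\theta_1=b_1/h$, and $\theta_l=(b_l-b_1)/h$ for $3\le l\le N$. Let $\langle y\rangle$ be the distance from $y$ to the nearest integer. Dirichlet's theorem provides an integer $1\le k\le n^\kappa$ with $\langle k\theta_l\rangle=O(n^{-1/N})$ for $l\ge3$. For $t=2\pi k/h$, therefore, $\eta=\eta(t)=O(n^{-1/N})$.

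Lemma 1b gives a root $\lambda=it+u$ with $u=O(\eta)$, and $\lambda\neq0$ for large $n$. Write $e^{\lambda b_l}=e^{itb_1}e^{i\epsilon_l+ub_l}$ with real $\epsilon_l=O(\eta)$. Expansion gives
$$|z_\lambda|=|M_j(\lambda)|=1+m_j\operatorname{Re}u+O(\eta^2),\qquad j=0,1.$$
Since $(1-\rho)m_0+\rho m_1=0$, we get $|z_\lambda|=1+O(\eta^2)$. This proves b.

For each $k\ge1$ and small $u>0$, the set of $\theta\in[0,1]^{N-1}$ with $\prod_l\langle k\theta_l\rangle<u$ has measure $O(u\log^{N-2}(1/u))$, uniformly in $k$. By the Borel–Cantelli lemma, for almost all $\theta$, and so for almost all increments,
$$\prod_l\langle k\theta_l\rangle\ge c/(k\log^N(k+1)),\qquad k\ge1.$$
Given $t$, let $k$ be the integer nearest to $th/2\pi$, so that $|th/2\pi-k|=O(\eta(t))$. If $k=0$, then $\eta(t)\ge ct_0$ and (21) is clear. Otherwise $|k|=O(|t|)$, $\langle k\theta_l\rangle=O(\eta(t))$ for $l\ge3$, and $\langle k\theta_1\rangle=O(\eta(t)+|e^{itb_1}-1|)$. Again (21) follows. Q.E.D.

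Our first result on rates needs no Diophantine hypothesis.

**Theorem 6.** *In the recurrent beta model with finitely many outcomes, suppose that the increments lie in no set $b+h\mathbb Z$. For small $\delta$ let*
$$\Theta_n=\max_{\lambda\in\Lambda_\delta}|1-z_\lambda|\,|z_\lambda|^ne^{-\pi|\operatorname{Im}\lambda|}.$$
*Then $\Theta_n\to0$, $\Theta_n^{1/n}\to1$, and*
$$\log\int\frac{|d_n(x)|}{V(x)}\,dx\sim\log\Theta_n.$$
*In particular, this mean error tends to zero, but never at a geometric rate.*

*Proof.* All nonzero roots have $|z_\lambda|<1$, so $\Theta_n\to0$. By Lemma 5b these moduli come arbitrarily close to $1$, so $\Theta_n^{1/n}\to1$. Geometrically small terms may therefore be ignored. In view of (2), decreasing $\delta$, $\alpha$, or $\beta$ does not change $\Theta_n$ for large $n$.

Fix a small $\varepsilon>0$. For $\lambda\ne0$, (17) gives
$$|c_\lambda(p)z_\lambda^n|\le C\Theta_n^{1-\varepsilon}e^{-(\pi-1)\varepsilon|\operatorname{Im}\lambda|}.$$
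Using (3) with the exponents $\alpha/2$ and $\beta/2$, we obtain $|d_n|_0\le C\Theta_n^{1-\varepsilon}$.

Conversely, the commutator bound without derivatives gives $|\ell_\lambda(d_n)|\le C|d_n|_0$, and $\ell_\lambda(1)=0$ for $\lambda\ne0$. Apply (7) and (17) at a root attaining $\Theta_n$. This yields $|d_n|_0\ge c\Theta_n^{1+\varepsilon}$ for large $n$. Q.E.D.

For almost all increments the rate can be evaluated, and it holds for each initial state separately.

**Theorem 7.** *Suppose that $m_0>0>m_1$, that there are $N\ge3$ outcomes, and that the vector of increments lies outside the null set $\mathcal N$. Fix any initial state $x$.*

a. *If $p$ satisfies B and extends to a bounded analytic function on a strip about the real axis, then for all large $n$,*
$$|E_x[p_n]-\rho|\le\exp(-cn^{1-2/N}/\log^2n).$$

b. *In the beta model, for all large $n$,*
$$\max_{n\le m\le2n}|E_x[p_m]-\rho|\ge\exp(-Cn^{1-2/N}).$$

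*Proof.* By Lemma 5a and (21), every nonzero $\lambda\in\Lambda_\delta$, with $t=\operatorname{Im}\lambda$, satisfies
$$1-|z_\lambda|\ge c\big(|t|\log^N(2+|t|)\big)^{-2/(N-2)}.$$
Put $T=n^\kappa/\log^2n$. If $|t|\le T$, this gives $|z_\lambda|^n\le e^{-cT}$. By Theorem 1c, the coefficients with $|t|>T$ have absolute sum $O(e^{-cT})$. Part a now follows from (3).

For b we must rule out cancellation among the terms of (3). We isolate one term by means of a polynomial, as in the power sum method of Turán (1984). Now put $T=n^\kappa\log n$, and let
$$Y=\{\lambda\in\Lambda_\delta:|\operatorname{Im}\lambda|\le T,\ 1-|z_\lambda|\le T/n\}.$$
For large $n$, this set contains $0$ and the root $\lambda_*$ of Lemma 5b. Write $z_*=z_{\lambda_*}$. By (3) and (17), uniformly for $m\ge n$,
$$d_m(x)=\sum_{\lambda\in Y\setminus\{0\}}c_\lambda(p)e^{\lambda x}z_\lambda^m+O(e^{-T}).\tag{22}$$

Let $\lambda,\mu$ be distinct points of $Y$. Put $t=\operatorname{Im}(\lambda-\mu)$ and $\xi=(T/n)^{1/2}$. Then $\varrho/2\le|t|\le2T$, and Lemma 5a gives
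$$\eta(t)=O(\xi),\qquad|e^{itb_1}-1|\le|z_\lambda-z_\mu|+O(\xi).$$
Since $\xi^{N-2}T=\log^{N/2}n$, (21) implies that $|z_\lambda-z_\mu|+\xi\ge c(\log n)^{-3N/2}$. Hence, for large $n$,
$$|z_\lambda-z_\mu|\ge(\log n)^{-2N}.\tag{23}$$
The points $z_\lambda$ lie in the closed unit disc, so $|Y|=O(\log^{4N}n)$.

Define
$$\Pi(w)=\prod_{\lambda\in Y\setminus\{\lambda_*\}}(w-z_\lambda)=\sum_l\gamma_lw^l.$$
For large $n$ its degree is less than $n$, and $\sum_l|\gamma_l|\le2^{|Y|}$. By (22),
$$\sum_l\gamma_ld_{n+l}(x)=c_{\lambda_*}(p)\,e^{\lambda_*x}z_*^n\,\Pi(z_*)+O(2^{|Y|}e^{-T}).\tag{24}$$

By (23), $|1-z_*|\ge(\log n)^{-2N}$ and $|\Pi(z_*)|\ge(\log n)^{-2N|Y|}$. Lemma 5b and (17) then show that the first term on the right of (24) has modulus at least $\exp(-Cn^\kappa)$. The error term is of smaller order. The left side has modulus at most $2^{|Y|}\max_{n\le m\le2n}|d_m(x)|$, and $|Y|=o(n^\kappa)$. This proves b. Q.E.D.
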